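\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Expc}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{A Counting Proof of the Coded Computing Trade-off for Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In graph based MapReduce, repeating Map computations at several servers reduces the data that the servers must exchange. Prakash, Reisizadeh, Pedarsani and Avestimehr determined this trade-off for Erd\H{o}s--R\'enyi graphs with $n$ vertices and edge probability $p=\omega(1/n^2)$, when tasks are allocated before the graph is seen and arbitrary intermediate values must be delivered exactly. For a fixed number $K$ of servers and an integer computation load $r$, the minimum average normalized communication load is $p\left(\frac1r(1-\frac rK)+o(1)\right)$. We give a short, self-contained proof of their theorem. Its difficult half is the converse, whose earlier proofs rest on an induction over subsets of servers with conditional entropies. Our converse uses neither induction nor entropy. We choose a subcube of inputs that minimizes a single ratio, and count its transcripts once for each server. For achievability we keep the known coding scheme and replace the analysis of moment generating functions by a variance bound.
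\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} graph algorithms, PageRank among them, update each vertex from data stored at its neighbors. When the vertices are spread over several servers, much of this data has to cross the network. Prakash \emph{et al.}~\cite{prakash} studied how far this traffic can be lowered by redundant computation. In their model, each vertex is Mapped at $r$ of the $K$ servers on average, and the servers then multicast coded messages in a Shuffle phase. Their main theorem concerns Erd\H{o}s--R\'enyi graphs with $p=\omega(1/n^2)$ and allocations that do not depend on the edges. For fixed $K$ and integer $r$, it states that the minimum average normalized communication load satisfies
\[
\frac{L^*(r)}{p}\longrightarrow \frac1r\left(1-\frac rK\right).
\]

The converse comes down to one fact: an intermediate value that is held by $m$ servers and needed by another costs, in the aggregate, at least a fraction $1/m$ of its length. This must hold for nonlinear codes, and for receivers that combine the messages of many senders. The proof in~\cite{prakash}, following~\cite{li}, formulates a stronger claim about the conditional entropy of the messages of every subset of servers. It proves that claim by induction, while tracking how many files are Mapped exclusively at $j$ members of each subset.

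We prove the fact by a direct count. Give the value the weight $1/m$, and consider the subcubes obtained by fixing some of the values. Choose the subcube on which the logarithm of the number of transcripts, per unit of free weight, is smallest. On this subcube each server gives one inequality. A value takes part in $m+1$ of these inequalities, and
\begin{equation}\label{eq:identity}
(m+1)\cdot\frac1m=\frac1m+1 .
\end{equation}
When the $K$ inequalities are added, the first term on the right of~\eqref{eq:identity} cancels against the messages, and the second gives the bound.

For achievability, the only probabilistic issue is the cost of padding strings of random lengths. In~\cite{prakash} it is handled with two auxiliary lemmas, a tuned exponential moment and a Taylor expansion. There are only boundedly many strings, so a variance bound is enough.

The theorem and the coding scheme are not ours, and the weighted lower bound is also known. Our contribution is the proof, chiefly that of Lemma~\ref{lem:converse}. We do not treat the three other graph models of~\cite{prakash}.

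\vspace{0.1in}
\noindent\textbf{Related Work.}
Coded multicasting of the kind used here originates in coded caching~\cite{mn} and its device-to-device version~\cite{ji}. Li \emph{et al.}~\cite{li} applied it to MapReduce and introduced the inductive converse. Yu \emph{et al.}~\cite{yu} and Krishnan, Natarajan and Lalitha~\cite{krishnan} extended that converse to arbitrary storage and demand patterns. Their bound contains our Lemma~\ref{lem:converse}. Quoting it is the shortest earlier route to the converse that we know, but its proof is again an induction of the type in~\cite{li}.

A second family of converses orders the servers and applies the acyclic bound of index coding; see, e.g.,~\cite{woolsey}. Averaging that bound over all orders gives the weight $1/(m+1)$, which is too small for the theorem. Yapar \emph{et al.}~\cite{yapar} obtained a tight device-to-device bound by such methods, but only for one-shot schemes, in which each bit is decoded from a single sender's message. Our argument needs no such restriction.

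Three ingredients of our converse have precedents. Fixing everything that one server holds or needs is the counting analogue of the conditioning step in~\cite{li}. Exhibiting inputs with distinct transcripts is the fooling set idea of communication complexity~\cite{kn}. Passing to a subset that minimizes a ratio is the device used by Petridis~\cite{petridis} for the Pl\"unnecke--Ruzsa inequalities. We know of no earlier use of that device for this bound. Estimating an expected maximum through variances is standard; see, e.g.,~\cite{aven}. No result of these works is assumed in our proofs.

\noindent\textbf{Notation.}
We write $[n]=\{1,\ldots,n\}$ and use $\oplus$ for bitwise XOR. Logarithms have base $2$. Asymptotic notation refers to $n\to\infty$ with $K$ and $r$ fixed. In particular, $p=\omega(1/n^2)$ means $pn^2\to\infty$.

\section{Problem Setting}\label{sec:setting}

This section recalls the model of~\cite{prakash}.

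\subsection{Computation Model}

Let $G=([n],\cE)$ be an undirected graph, with self-loops allowed. We regard $\cE$ as a symmetric set of ordered pairs. Every vertex carries a file. Mapping the file of vertex $j$ produces an \emph{intermediate value} $v_{i,j}\in\{0,1\}^T$ for each $(i,j)\in\cE$, where $T\ge1$ is an integer. The Reduce function of vertex $i$ takes the values $v_{i,j}$ with $(i,j)\in\cE$ as its input. For $i\ne j$, the values $v_{i,j}$ and $v_{j,i}$ are separate variables.

\subsection{Distributed Implementation}

There are $K$ servers on a shared multicast link, and $K$ divides $n$.

\noindent\textbf{Subgraph and Reduce Allocation:}
Server $k$ Maps the vertices in $\cM_k$ and Reduces those in $\cR_k$. The sets $\cM_k$ cover $[n]$, and the sets $\cR_k$ partition $[n]$ into parts of size $n/K$. Let $m_j\ge1$ be the number of servers that Map vertex $j$.

\begin{definition}[Computation Load]
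An allocation has computation load
\[
r=\frac1n\sum_{k=1}^K|\cM_k|=\frac1n\sum_{j=1}^n m_j .
\]
The set of allocations with load $r$ is denoted by $\cA(r)$.
\end{definition}

\noindent\textbf{Shuffle phase:}
Server $k$ \emph{holds} $v_{i,j}$ if $j\in\cM_k$. It \emph{needs} $v_{i,j}$ if $i\in\cR_k$ and $j\notin\cM_k$. It multicasts a message $X_k\in\{0,1\}^{c_k}$, which is a function of the values it holds. We call $X=(X_1,\ldots,X_K)$ the \emph{transcript}. A Shuffle scheme is \emph{feasible} if, for every choice of the intermediate values, each server can recover the values it needs from the transcript and the values it holds. The lengths, encoders and decoders may depend on the graph and on the allocation.

\begin{definition}[Normalized Communication Load]
The load of a Shuffle scheme is $\sum_k c_k/(n^2T)$. For $A\in\cA(r)$, its minimum over feasible schemes is denoted by $L_A(r,G)$.
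\end{definition}

\begin{remark}
The converse in~\cite{prakash} treats the intermediate values as independent and uniform, and expresses decodability by a vanishing conditional entropy. Every choice of values then has positive probability, so this is the same notion of feasibility.
\end{remark}

\subsection{Problem Formulation}

For a random graph $\cG$, the allocation is chosen before the edges are seen, and the Shuffle scheme afterwards. The quantity to be determined is
\[
L^*(r)=\min_{A\in\cA(r)}\Expc_{\cG}\big[L_A(r,\cG)\big].
\]

\section{Main Results}

\noindent\textbf{Erd\H{o}s--R\'enyi Model:}
In $\mathrm{ER}(n,p)$, the possible edges, including self-loops, are present independently with probability $p\in(0,1]$.

\begin{theorem}[{\cite[Theorem 1]{prakash}}]\label{thm:main}
Fix $K$ and $r\in[K]$. In the setting of Section~\ref{sec:setting}, for $\mathrm{ER}(n,p)$ with $p=\omega(1/n^2)$,
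\[
\lim_{n\to\infty}\frac{L^*(r)}{p}=\frac1r\left(1-\frac rK\right).
\]
\end{theorem}

We prove achievability in Section~\ref{sec:ach} and the converse in Section~\ref{sec:conv}. The two sections can be read independently.

\begin{remark}
The limit runs over all multiples $n$ of $K$, and $T$ may depend on $n$ in any way. We do not need $r$ to divide $T$ or $\binom Kr$ to divide $n$. One may also impose $|\cM_k|=rn/K$ for all $k$, as in~\cite[Remark 1]{prakash}. Our allocation meets this condition, and our converse does not use it.
\end{remark}

\section{Coded Scheme and Proof of Achievability of Theorem~\ref{thm:main}}\label{sec:ach}

For $r=K$ every server holds every value and $L^*(r)=0$. Assume therefore that $r<K$.

\subsection{Coded Scheme}

We use the scheme of~\cite{li,prakash}, with a rounding step in the allocation and with all strings padded to one length.

\noindent\textbf{Subgraph and Reduce Allocation:}
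Put $\beta=\binom Kr$ and write $n/K=a\beta+b$ with integers $a\ge0$ and $0\le b<\beta$. Partition $[n]$ into batches $\cB_\cF$ indexed by the $r$-subsets $\cF\subseteq[K]$. Each batch receives $Ka$ vertices, and each of the $K$ batches indexed by a cyclic interval receives $b$ more. The servers in $\cF$ Map $\cB_\cF$. Thus each server Maps $Ka\binom{K-1}{r-1}+rb=rn/K$ vertices, and each batch has at most $n/\beta+\beta$ vertices. Take any Reduce allocation.

\noindent\textbf{Coded Shuffle:}
Consider the pairs $(\cS,k)$ with $k\in\cS\subseteq[K]$ and $|\cS|=r+1$. Their number is
\[
D=(r+1)\binom{K}{r+1}=(K-r)\beta .
\]
For each pair, let $Z^k_\cS$ be the concatenation, in lexicographic order, of the values $v_{i,j}$ with
\[
(i,j)\in\cE\cap\big(\cR_k\times\cB_{\cS\setminus\{k\}}\big).
\]
Every server in $\cS\setminus\{k\}$ holds this string. As $\cS$ varies, these strings contain all the values that server $k$ needs.

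Let $P^k_\cS$ be the number of values in $Z^k_\cS$, and let $Q$ be the largest of these $D$ numbers. Pad each string with zeros to $r\lceil QT/r\rceil$ bits, and cut it into $r$ equal segments $Z^k_{\cS,s}$, indexed by $s\in\cS\setminus\{k\}$. For every pair $(\cS,s)$, server $s$ multicasts the packet
\[
\bigoplus_{k\in\cS\setminus\{s\}}Z^k_{\cS,s}.
\]
A server $k\in\cS\setminus\{s\}$ holds every summand except $Z^k_{\cS,s}$, and so recovers that segment. It obtains all $r$ segments of $Z^k_\cS$ in this way. The amount of padding is determined by the graph, so the scheme is feasible.

\subsection{Proof of Achievability of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:max}
Let $\mu=p\,\frac nK\big(\frac n\beta+\beta\big)$. Then $\Expc[Q]\le\mu+D\sqrt{2\mu}$.
\end{lemma}

The scheme sends $D$ packets, each of at most $T(Q/r+1)$ bits. Since $pn^2\to\infty$, we have $\mu\to\infty$, and Lemma~\ref{lem:max} gives
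\begin{align*}
L^*(r)&\le\frac{D}{rn^2}\big(\mu+D\sqrt{2\mu}+r\big)=(1+o(1))\frac{D\mu}{rn^2}\\
&=(1+o(1))\,\frac pr\left(1-\frac rK\right).
\end{align*}
This is the required upper bound.

\subsection{Proof of Lemma~\ref{lem:max}}

Each count $P=P^k_\cS$ has mean at most $\mu$. It is a sum of independent edge indicators with coefficients at most $2$, because an edge has at most two orientations. Hence $\operatorname{Var}(P)\le2\Expc[P]\le2\mu$, and so $\Expc|P-\Expc[P]|\le\sqrt{2\mu}$. The lemma follows by taking expectations in
\[
Q\le\mu+\sum_{(\cS,k)}\big|P^k_\cS-\Expc[P^k_\cS]\big| .
\]

\section{Converse for the Erd\H{o}s--R\'enyi Model}\label{sec:conv}

We first bound the load for a fixed graph, and then average over the edges.

\begin{lemma}\label{lem:converse}
Fix a graph and an allocation. Let $\cI$ be the set of pairs $(i,j)\in\cE$ for which some server needs $v_{i,j}$. Every feasible Shuffle scheme satisfies
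\[
\sum_{k=1}^K c_k\ \ge\ T\sum_{(i,j)\in\cI}\frac1{m_j}.
\]
\end{lemma}

\begin{proof}
Assume $\cI\neq\emptyset$, and set all values outside $\cI$ to zero. Each remaining value $v_{i,j}$ is held by $m_j$ servers and needed by exactly one other server. Give it the weight $1/m_j$.

A \emph{subcube} $\cC$ is a set of inputs obtained by fixing some of these values and letting the others, called \emph{free}, range over $\{0,1\}^T$. Let $w(\cC)$ be the total weight of its free values, and let $N(\cC)$ be the number of distinct transcripts that occur on it. There are finitely many subcubes, so we may define
\[
\lambda=\min_{\cC:\,w(\cC)>0}\frac{\log N(\cC)}{w(\cC)} .
\]
Every subcube, including those of weight zero, then satisfies
\begin{equation}\label{eq:all}
N(\cC)\ge2^{\lambda w(\cC)}.
\end{equation}
There are at most $2^{c_1+\cdots+c_K}$ transcripts. By~\eqref{eq:all} for the subcube in which all of $\cI$ is free, it suffices to show that $\lambda\ge T$.

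Take a subcube attaining the minimum. Say it has $d\ge1$ free values of total weight $w$, and thus exactly $2^{\lambda w}$ transcripts. On this subcube, let
\begin{itemize}
\item $N_k$ be the number of distinct messages of server $k$,
\item $d_k$ be the number of free values that server $k$ needs,
\item $w_k$ be the total weight of the free values that server $k$ holds or needs.
\end{itemize}

Fix $k$. For each of the $N_k$ messages, choose one setting of the free values held by server $k$ that produces it. Combine this with each of the $2^{Td_k}$ settings of the free values that server $k$ needs. We obtain $N_k2^{Td_k}$ subcubes of the minimizer, each of weight $w-w_k$.

No two of these subcubes share a transcript. If they come from different messages, their transcripts differ in $X_k$. If they come from the same message, server $k$ holds the same values on both and must decode different ones, so the transcripts differ by feasibility. Applying~\eqref{eq:all} to each of them gives
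\[
2^{\lambda w}\ \ge\ N_k\,2^{Td_k}\,2^{\lambda(w-w_k)},
\]
that is,
\begin{equation}\label{eq:one}
\lambda w_k\ \ge\ \log N_k+Td_k .
\end{equation}

Now sum~\eqref{eq:one} over $k$. A free value of weight $1/m$ is counted in $m+1$ of the $w_k$, so $\sum_kw_k=w+d$ by~\eqref{eq:identity}. Also $\sum_kd_k=d$. Finally $\prod_kN_k\ge2^{\lambda w}$, since a transcript is a tuple of messages. Therefore
\[
\lambda(w+d)\ \ge\ \lambda w+Td,
\]
and $\lambda\ge T$.
\end{proof}

\begin{proof}[Proof of Converse for Theorem~\ref{thm:main}]
Fix $A\in\cA(r)$. For each vertex $j$, exactly $(K-m_j)n/K$ vertices $i$ are Reduced at servers that do not Map $j$. Each such pair $(i,j)$ lies in $\cI$ with probability $p$. By Lemma~\ref{lem:converse},
\begin{align*}
\Expc_\cG\big[L_A(r,\cG)\big]
&\ge\frac{p}{n^2}\sum_{j=1}^n\frac{(K-m_j)n}{Km_j}\\
&=p\Bigg(\frac1n\sum_{j=1}^n\frac1{m_j}-\frac1K\Bigg)
\ge p\left(\frac1r-\frac1K\right).
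\end{align*}
The last step holds because $1/x$ is convex and the $m_j$ have mean $r$. Minimizing over $A$ completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds if self-loops are forbidden. The proof of achievability is unchanged. The converse loses at most $n$ pairs, each of weight at most $1$, so the lower bound falls by at most $p/n$.
\end{remark}

\begin{remark}
The same count proves the general bound of~\cite{yu,krishnan}, in which a value may be held by $m\ge1$ servers and needed by $s\ge1$ others. Give such a value the weight $x=s/(m+s-1)$, and define $d=\sum_kd_k$. The identity $(m+s)x=x+s$ takes the place of~\eqref{eq:identity}, and the rest of the proof of Lemma~\ref{lem:converse} is unchanged. Thus the total message length is at least $T$ times the total weight.
\end{remark}

\section{Conclusion and Future Work}

We proved the Erd\H{o}s--R\'enyi trade-off of~\cite{prakash} from a variance bound and a count of transcripts on one extremal subcube. The count uses only that each server encodes from what it holds and decodes what it needs. The distribution of the graph enters the converse only in the final average. Lemma~\ref{lem:converse} therefore also applies to allocations chosen after the graph is seen, a setting raised in~\cite{prakash}. How close it comes to the optimal load in that setting is a question we leave open.

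\appendix[The Bound for the Entropy of the Transcript]

This appendix is not needed for Theorem~\ref{thm:main}. The inductive proofs bound the entropy $H(X)$ for independent uniform values, and we show that the extremal argument does so too.

Assume $\cI\ne\emptyset$. For $\cU\subseteq\cI$, let $w(\cU)$ be its total weight, let $V_\cU$ be the values it indexes, and let $V_{\cU^c}$ be all other values. Put $h(\cU)=H(X\mid V_{\cU^c})$. Choose a nonempty $\cU$ that minimizes $h(\cU)/w(\cU)$, and call the minimum $\lambda$. Let $\cH_k,\cD_k\subseteq\cU$ index the values in $\cU$ that server $k$ holds and needs, respectively. By minimality and the chain rule,
\begin{align*}
&\lambda\,w(\cH_k\cup\cD_k)\\
&\quad\ge h(\cU)-h\big(\cU\setminus(\cH_k\cup\cD_k)\big)\\
&\quad=I(X;V_{\cH_k}\mid V_{\cU^c})+I(X;V_{\cD_k}\mid V_{\cH_k},V_{\cU^c})\\
&\quad\ge H(X_k\mid V_{\cU^c})+T|\cD_k| .
\end{align*}
The last step uses that $(V_{\cH_k},V_{\cU^c})$ determines $X_k$, is independent of $V_{\cD_k}$, and together with $X$ determines $V_{\cD_k}$. Summing over $k$, with~\eqref{eq:identity} on the left and subadditivity on the right, gives
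\[
\lambda\big(w(\cU)+|\cU|\big)\ge h(\cU)+T|\cU|=\lambda w(\cU)+T|\cU| .
\]
Hence $\lambda\ge T$, and $H(X)\ge h(\cI)\ge T\,w(\cI)$.

\end{document}
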